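\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vr}{\mathbf r}
\newcommand{\vt}{\mathbf t}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\spK}{\mathcal K}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\renewcommand{\d}{\,\mathrm d}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp relative error bounds for shift-and-invert Lanczos approximations of Stieltjes matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a Stieltjes function and let $A$ be Hermitian with spectrum in a positive interval with endpoint ratio $\kappa$. We consider the shift-and-invert Lanczos method for $f(A)\vb$, in exact arithmetic and with the optimal shift for this interval, and put $\alpha=(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$. After $m\ge\kappa^{1/4}+1$ steps the relative error in the Euclidean norm is shown to be at most $8\alpha^m$, with no power of $\kappa$ in front. For fixed $\kappa$ and $m\to\infty$ we find the exact worst-case constant, which lies between $16/(3\sqrt3)$ and $4$. The bound extends to restarts with cycles of at least this length and, separately, to inexact solves with explicit, geometrically growing tolerances. Analogous relative bounds and exact constants are obtained for the polynomial Lanczos and conjugate gradient methods. For the corrected approximation studied by G\"uttel and Schweitzer we lower the prefactor of the absolute error from order $\kappa$ to $1+\kappa^{1/4}$, which is optimal within a factor of two.
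\end{abstract}

\section{Introduction}

Krylov methods are the standard tool for computing the action $f(A)\vb$ of a function of a large matrix on a vector. Their a priori error bounds are used to choose between methods, to reserve memory, and to set the tolerances of inner iterations. For these purposes the prefactor of a bound matters as well as its rate.

Throughout, $A\in\mathbb C^{N\times N}$ is Hermitian with spectrum in $[\lmin,\lmax]$, where $0<\lmin<\lmax$, and $\vb\neq\mathbf 0$. The function
\[
f(z)=\int_0^\infty\frac{\d\mu(t)}{z+t},\qquad \mu\ge0,\quad 0<\int_0^\infty\frac{\d\mu(t)}{1+t}<\infty,
\]
is a \emph{Stieltjes function}, such as $z^{-1}$, $z^{-1/2}$ or $\log(1+z)/z$. Arithmetic is exact and $\|\cdot\|$ is the Euclidean norm. We write
\[
\kappa=\frac{\lmax}{\lmin},\quad s=\sqrt{\lmin\lmax},\quad q=\kappa^{1/4},\quad \alpha=\frac{q-1}{q+1},\quad \alpha_m=\frac{2\alpha^m}{1+\alpha^{2m}}.
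\]
The shift-and-invert method \cite{vdEH,Moret} with shift $-s$ runs the Lanczos process for $B=(A+sI)^{-1}$ and $\vb$. This gives an orthonormal basis $V_m$ of the Krylov space $\spK_m(B,\vb)$ and the tridiagonal matrix $T_m=V_m^HBV_m$. Since the interval need only enclose the spectrum, every negative shift is covered by a suitable choice of interval. With $g(y)=f(y^{-1}-s)$ and $h(y)=g(y)/y$, the \emph{standard} and the \emph{corrected} approximations are
\[
\vg_m=\|\vb\|V_mg(T_m)\ve_1,\qquad \hat\vg_m=\|\vb\|BV_mh(T_m)\ve_1 .
\]
The correction goes back to \cite{Saad92}. G\"uttel and Schweitzer proved the following bound, in which $f_1$ and $f_2$ are the parts of $f$ coming from $t\le s$ and $t>s$.\footnote{We write $\hat\vg_m$ in the form on which the error representation in \cite{GS} is based, and $f_2$ as it arises in the proof given there.}

\begin{theorem}[Theorem 3.2 in \cite{GS}]\label{thm:GS}
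For $m\ge1$,
\[
\|f(A)\vb-\hat\vg_m\|\le\alpha_m\big(\kappa f_1(\lmin)+\sqrt\kappa\,f_2(s)\big)\|\vb\|.
\]
\end{theorem}

Bounds of the form $Cf(\lmin)\|\vb\|$ times a geometric factor, with an absolute constant $C$, are known for Rayleigh--Ritz approximations from rational Krylov spaces; see Beckermann and Reichel \cite{BR} and Massei and Robol \cite{MR}. However, $f(\lmin)\|\vb\|$ can exceed $\|f(A)\vb\|$ by a factor $\kappa$. Relative errors of rational interpolants of $f$ are bounded in \cite{BBL}, but such bounds do not pass to Lanczos approximations without loss.

For the polynomial Lanczos method, Chen and Persson \cite{CP}, improving on \cite{Sch}, showed that the error is within a factor $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ of the best error in the Krylov space, and that this factor is optimal. Combining it with a polynomial approximation bound therefore leaves a prefactor of order $\sqrt\kappa$. The same prefactor appears in the textbook Euclidean bound for conjugate gradients (CG).

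The cost predictions in \cite{GS} do not use Theorem~\ref{thm:GS}'s prefactor. They rest on the heuristic model $\sqrt{1-\alpha^2}\,\alpha^m\|f(A)\vb\|$ for the error, and the inner tolerances follow an experimentally found rule. This suggests the following question.

\smallskip
\noindent\textbf{Is the relative error bounded by an absolute constant times $\alpha^m$? If so, what is the constant, and does the bound survive restarts and inexact solves?}
\smallskip

Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:headline}
\|f(A)\vb-\vg_m\|\le8\,\alpha^m\,\|f(A)\vb\|\qquad\text{for }m\ge\kappa^{1/4}+1 .
\end{equation}
It also shows that no choice of vector from $\spK_m(B,\vb)$ has worst-case relative error below $\alpha^m$. To our knowledge, neither a bound like \eqref{eq:headline} nor the exact constant in Theorem~\ref{thm:sharp} was known, even for CG. The proof compares the Lanczos error with a \emph{weighted} polynomial approximation. The weight is large on most of the spectral interval, but this costs only a bounded factor. The only convergence result we quote is the classical one for CG.

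\begin{theorem}[see, e.g., \cite{Saad03}]\label{thm:cg}
For a Hermitian positive definite matrix $M$ with condition number at most $q^2$, $m$ steps of CG multiply the $M$-norm of the error by at most $\alpha_m$.
\end{theorem}

Section~\ref{sec:tools} sets up the method and the comparison polynomials. Section~\ref{sec:bounds} proves \eqref{eq:headline}, its restarted and polynomial versions, and a form of Theorem~\ref{thm:GS} that is sharp within a factor of two. The exact asymptotic constant is derived in Section~\ref{sec:sharp}. Section~\ref{sec:inexact} treats inexact solves, and Section~\ref{sec:conclusions} lists what remains open.

\section{Shift-and-invert Lanczos for Stieltjes functions}\label{sec:tools}

\subsection{A change of variables}
Let
\[
\beta=\frac{2\alpha}{1+\alpha^2}=\frac{q^2-1}{q^2+1},\qquad X=\frac{2sB-I}{\beta},\qquad x=\frac{s-z}{\beta(s+z)} .
\]
Then $X$ has spectrum in $[-1,1]$, the points $x=1,-1$ correspond to $z=\lmin,\lmax$, and $\spK_m(X,\vb)=\spK_m(B,\vb)$. With $u=\beta(s-t)/(s+t)$ we have
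\begin{equation}\label{eq:F}
\frac{s+t}{z+t}=\varphi_u(x):=\frac{1+\beta x}{1-ux},\qquad f(z)=F(x):=\int_{[-\beta,\beta]}\varphi_u(x)\d\nu(u),
\end{equation}
where $\nu$ is the image of $\d\mu(t)/(s+t)$. The upper bounds below hold for every finite positive measure $\nu$ on $[-\beta,\beta]$. This includes mass at $u=-\beta$, where $\varphi_u=1$.

On $[-1,1]$ each $\varphi_u$ is positive and nondecreasing. As $(1-u)/(1-ux)$ is nonincreasing in $u$, we also have $\varphi_u(x)/\varphi_u(1)\ge\varphi_\beta(x)/\varphi_\beta(1)$. Integrating and using $\varphi_\beta(1)=q^2$ gives
\begin{equation}\label{eq:envelope}
F(-1)\|\vb\|\le\|F(X)\vb\|,\qquad q^{-2}F(1)\|\varphi_\beta(X)\vb\|\le\|F(X)\vb\| .
\end{equation}

We write $x=\cos\vartheta$ and $w=e^{\mathrm i\vartheta}$, and define $\omega\in[0,\alpha]$ by $|u|=2\omega/(1+\omega^2)$. Then
\[
1-|u|x=\frac{|1-\omega w|^2}{1+\omega^2},\qquad \varphi_\beta(x)=\frac{|1+\alpha w|^2}{|1-\alpha w|^2}.
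\]
We also put $\Delta_u=\varphi_u(1)-\varphi_u(-1)=2(\beta+u)/(1-u^2)$.

\subsection{Galerkin conditions and restarts}
The vector $\vy_u=\varphi_u(X)\vb$ solves
\[
M_u\vy_u=(I+\beta X)\vb,\qquad M_u=I-uX,
\]
and $M_u$ is positive definite with condition number at most $(1+\beta)/(1-\beta)=q^2$. The Galerkin approximation of $\vy_u$ from $\spK_m(X,\vb)$ is $\vy_u^{(1)}=\|\vb\|V_m\varphi_u(V_m^HXV_m)\ve_1$. Hence $\vg_m=\int\vy_u^{(1)}\d\nu$.

Let $\vy_u^{(k+1)}$ be the result of $m$ CG steps for this system with initial guess $\vy_u^{(k)}$, and put $\vg_m^{(k)}=\int\vy_u^{(k)}\d\nu$. At the end of each cycle the residuals for all $u$ are multiples of the last Lanczos vector of that cycle, so one basis serves all $u$. This is the restarted Lanczos method of \cite{EE,FGSa} applied to $g(B)\vb$. It stores $m+O(1)$ vectors. If the Lanczos process breaks down, the approximation is exact.

For $p\in\Pi_{m-1}$, the polynomials of degree at most $m-1$, define
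\[
d_{u,p}(x)=\sqrt{\frac{1-ux}{1-|u|}}\;|\varphi_u(x)-p(x)| .
\]
We have $\|\cdot\|\le(1-|u|)^{-1/2}\|\cdot\|_{M_u}$. Galerkin optimality in the first cycle and Theorem~\ref{thm:cg} in the later ones, as in \cite{FGSb}, give
\begin{equation}\label{eq:galerkin}
\|\vy_u-\vy_u^{(k)}\|\le\alpha_m^{k-1}\|d_{u,p}(X)\vb\|\qquad\text{for all }p\in\Pi_{m-1}.
\end{equation}

\subsection{Comparison polynomials}
We use the construction of Bernstein and Szeg\H{o} \cite[Section 2.6]{Szego}. For a real polynomial $S$ of degree at most $2m$, the formula
\[
r_S\Big(\frac{w+w^{-1}}2\Big)=\frac{w^{-m}S(w)+w^mS(w^{-1})}2
\]
defines $r_S\in\Pi_m$, and $|r_S(x)|\le|S(w)|$ for $|w|=1$.

\begin{lemma}\label{lem:poly}
Let $m\ge1$ and $0<u\le\beta$, and let $S_1\in\Pi_{2m-1}$ be real with $S_1(\omega)>0$. There are $r\in\Pi_m$ with $r(1/u)=1$ and $p\in\Pi_{m-1}$ such that, on $[-1,1]$,
\begin{align}
\frac{|r(x)|}{\sqrt{1-ux}}&\le\frac{2\omega^m\sqrt{1+\omega^2}}{1-\omega^2}\,\frac{|S_1(w)|}{S_1(\omega)},\label{eq:r}\\
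d_{u,p}(x)&\le\frac{1+\omega}2\,\omega^{m-1}\Delta_u\,\frac{|S_1(w)|}{S_1(\omega)}.\label{eq:d}
\end{align}
For $S_1=1$, both estimates also hold for $-\beta\le u<0$, and \eqref{eq:d} holds for $u=0$ (with $0^0=1$).
\end{lemma}

\begin{proof}
Take $S(w)=(1-\omega w)S_1(w)$. Since $1/u=(\omega+\omega^{-1})/2$ and $S(\omega^{-1})=0$, we have $r_S(1/u)=\omega^{-m}(1-\omega^2)S_1(\omega)/2$. Thus $r=r_S/r_S(1/u)$ satisfies \eqref{eq:r}. For $u<0$ and $S_1=1$, replace $x$ by $-x$.

The polynomial $1+\beta x-(1+\beta/u)r(x)$ vanishes at $1/u$. Therefore
\[
\varphi_u(x)-p(x)=\Big(1+\frac\beta u\Big)\frac{r(x)}{1-ux}
\]
for some $p\in\Pi_{m-1}$. Now \eqref{eq:d} follows from \eqref{eq:r} and
\begin{equation}\label{eq:ident}
\Big|1+\frac\beta u\Big|=\frac{\Delta_u(1-\omega^2)^2}{4\omega(1+\omega^2)},\qquad 1-|u|=\frac{(1-\omega)^2}{1+\omega^2}.
\end{equation}
For $u=0$ take $p=1$ if $m=1$, and $p=\varphi_0$ otherwise.
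\end{proof}

\subsection{Examples with $m+1$ eigenvalues}\label{sec:examples}
Our lower bounds use matrices of order $m+1$, a device due to Greenbaum \cite{Greenbaum} and also used in \cite{CP}. Let $1\ge x_0>\dots>x_m\ge-1$, let $X=\operatorname{diag}(x_i)$, and let $\vb$ have entries $b_i>0$. Every such $X$ comes from an admissible $A$. Put $\sigma_i=1-\beta x_i$, and let $\ell_i$ be the value at $1/\beta$ of the $i$th Lagrange basis polynomial for these points. The sign of $\ell_i$ is $(-1)^i$.

\begin{lemma}\label{lem:nodes}
Let $\rho\in\Pi_1$ be real and $\vy=M_\beta^{-1}\rho(X)\vb$. The vector $\vz=(\ell_i\sigma_i/b_i)_i$ spans $\spK_m(X,\vb)^\perp$, and $\vz^T\vy=\rho(1/\beta)$. The error $\ve$ of the Galerkin approximation of $\vy$ from $\spK_m(X,\vb)$, taken with respect to $M_\beta$, has entries
\[
e_i=\rho(1/\beta)\,\frac{\ell_i/b_i}{\sum_j\ell_j^2\sigma_j/b_j^2}.
\]
\end{lemma}

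\begin{proof}
We have $\sum_i\ell_iP(x_i)=P(1/\beta)$ for all $P\in\Pi_m$. Taking $P=(1-\beta x)p$ with $p\in\Pi_{m-1}$, and then $P=\rho$, proves the first two claims. The Galerkin condition makes $M_\beta\ve$ a multiple of $\vz$. The multiple is fixed by $\vz^T\ve=\vz^T\vy$.
\end{proof}

Suppose that $S\in\Pi_{2m}$ is real, $S(0)>0$, and $S$ has no zeros in the closed unit disk. Then $r_S(\cos\vartheta)=|S(w)|\cos\psi(\vartheta)$, where $\psi(\vartheta)=m\vartheta-\arg S(e^{\mathrm i\vartheta})$ runs continuously from $\psi(0)=0$ to $\psi(\pi)=m\pi$. Choose $0=\vartheta_0<\dots<\vartheta_m=\pi$ with $\psi(\vartheta_i)=i\pi$, and put $w_i=e^{\mathrm i\vartheta_i}$. We call $x_i=\cos\vartheta_i$ the \emph{nodes of $S$}. Since $r_S(x_i)=(-1)^i|S(w_i)|$, they satisfy
\begin{equation}\label{eq:alternation}
\sum_i|\ell_i|\,|S(w_i)|=r_S(1/\beta).
\end{equation}

\section{Error bounds for exact solves}\label{sec:bounds}

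\subsection{The standard approximation}
The aim is to bound each $d_{u,p}$ by one of the two minorants of $F$ behind \eqref{eq:envelope}. For $u>0$ the minorant is a multiple of $\varphi_\beta$, that is, of $1/z$. We therefore build an approximation of $\varphi_\beta$ into the factor $S_1$.

\begin{lemma}\label{lem:weighted}
Let $m\ge q+1$. For each $u\in[-\beta,\beta]$ there is $p\in\Pi_{m-1}$ such that, on $[-1,1]$,
\[
d_{u,p}(x)\le
\begin{cases}
\dfrac{13}2\,\alpha^m\,q^{-2}\varphi_u(1)\,\varphi_\beta(x)&\text{if }u>0,\\[3mm]
\dfrac32\,\dfrac q{m-1}\,\alpha^m\,\varphi_u(-1)&\text{if }u\le0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Put $n=m-1\ge q$. Since $\ln(1/\alpha)\ge2/q$, we have $\alpha^n\le e^{-2}$.

For $u>0$ apply Lemma~\ref{lem:poly} with
\[
S_1(w)=\frac{(1+\alpha w)^2\,(1-(\alpha w)^n)^2}{(1-\alpha w)^2}\in\Pi_{2m-2}.
\]
Then $|S_1(w)|\le(1+\alpha^n)^2\varphi_\beta(x)$, and
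\[
S_1(\omega)\ge(1-\alpha^{2n})^2\frac{(1+\alpha\omega)^2}{(1-\alpha\omega)^2},\qquad
\frac{\Delta_u}{\varphi_u(1)}=\frac{4(\alpha+\omega)(1+\alpha\omega)}{(1+\alpha)^2(1+\omega)^2}.
\]
With $q=(1+\alpha)/(1-\alpha)$, estimate \eqref{eq:d} becomes
\[
d_{u,p}(x)\le\frac{Q(\omega)}{(1-\alpha^n)^2}\,q^{-2}\varphi_u(1)\varphi_\beta(x),\qquad
Q(\omega)=\frac{2\omega^n(\alpha+\omega)(1-\alpha\omega)^2}{(1+\omega)(1+\alpha\omega)(1-\alpha)^2}.
\]
The function $Q$ is nondecreasing on $(0,\alpha]$, because
\[
\frac{\omega Q'(\omega)}{Q(\omega)}=n+\frac\omega{\alpha+\omega}-\frac\omega{1+\omega}-\frac{\alpha\omega}{1+\alpha\omega}-\frac{2\alpha\omega}{1-\alpha\omega}\ge q-1-\frac{2\alpha^2}{1-\alpha^2}\ge0 .
\]
Hence $Q(\omega)\le4\alpha^m(1+\alpha)/(1+\alpha^2)\le2(1+\sqrt2)\alpha^m$. The first case follows from $2(1+\sqrt2)/(1-e^{-2})^2<13/2$.

For $u\le0$ take $S_1=1$ and write $\omega=\alpha y$ with $0\le y\le1$. Here
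\[
\frac{\Delta_u}{\varphi_u(-1)}=\frac{4(\alpha-\omega)(1-\alpha\omega)}{(1-\alpha)^2(1+\omega)^2},\qquad
\frac{1-\alpha\omega}{1+\omega}=1-\alpha+\frac{\alpha(1-y)}{1+\alpha y}.
\]
Thus \eqref{eq:d} gives
\[
\frac{d_{u,p}(x)}{\varphi_u(-1)}\le2\alpha^m\Big(\frac{y^n(1-y)}{1-\alpha}+\frac{\alpha y^n(1-y)^2}{(1-\alpha)^2}\Big).
\]
Use $y^n(1-y)^j\le(j/(en))^j$ for $j=1,2$, together with $1/(1-\alpha)\le q$ and $4\alpha/(1-\alpha)^2\le q^2$. The right-hand side is then at most $2\alpha^m(e^{-1}+e^{-2})\,q/n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a Stieltjes function, let $A$ be Hermitian with spectrum in $[\lmin,\lmax]$, and let $k\ge1$. Recall that $\vg_m^{(1)}=\vg_m$.
\begin{itemize}
\item[(a)] For $m\ge\kappa^{1/4}+1$,
\[
\|f(A)\vb-\vg_m^{(k)}\|\le8\,\alpha^m\alpha_m^{k-1}\,\|f(A)\vb\| .
\]
\item[(b)] For every $m\ge1$,
\[
\|f(A)\vb-\vg_m^{(k)}\|\le\tfrac12(1+\alpha)\,\alpha^{m-1}\alpha_m^{k-1}\big(f(\lmin)-f(\lmax)\big)\|\vb\| .
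\]
\item[(c)] For every $m\ge1$ and $\kappa>1$ there are such an $A$ and a vector $\vb$ for which every element of $\spK_m(B,\vb)$ has distance at least $\alpha^m\|A^{-1}\vb\|$ from $A^{-1}\vb$.
\end{itemize}
\end{theorem}

\begin{proof}
Insert Lemma~\ref{lem:weighted} into \eqref{eq:galerkin} and integrate with respect to $\nu$. The error is at most
\[
\alpha^m\alpha_m^{k-1}\Big(\frac{13}2\,q^{-2}F(1)\|\varphi_\beta(X)\vb\|+\frac32\,F(-1)\|\vb\|\Big),
\]
and \eqref{eq:envelope} yields (a). Part (b) follows in the same way from \eqref{eq:d} with $S_1=1$, as $\int\Delta_u\d\nu=F(1)-F(-1)$.

For (c), take the nodes of $S=(1+\alpha w)^2$ and $b_i^2=|\ell_i|\sigma_i/\varphi_\beta(x_i)$. In Lemma~\ref{lem:nodes} let $\rho=1+\beta x$, so that $\vy=sA^{-1}\vb$. By \eqref{eq:alternation},
\[
\|\vz\|^2=\|\vy\|^2=\sum_i|\ell_i|(1+\beta x_i)=\frac{\alpha^{-m}(1+\alpha^2)^2+4\alpha^m}{2(1+\alpha^2)}\le2\alpha^{-m}.
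\]
The relative distance of $\vy$ from the Krylov space is $2/(\|\vz\|\|\vy\|)\ge\alpha^m$.
\end{proof}

\begin{remark}\rm
The restriction on $m$ in (a) excludes only a range in which, by (c), the worst-case relative error is at least $\alpha^{q+1}$. This number tends to $e^{-2}$ as $\kappa\to\infty$. For $k=1$, part (b) is of the known type \cite{BR,MR}. We include it because it covers all restart lengths.
\end{remark}

\subsection{Polynomial Lanczos and CG}\label{sec:polynomial}
The polynomial method fits the same framework with
\[
X=\frac{(\lmax+\lmin)I-2A}{\lmax-\lmin},\qquad \beta=\frac{\kappa-1}{\kappa+1},\qquad q=\sqrt\kappa,\qquad \alpha=c:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Now $f(z)=\int(1-ux)^{-1}\d\nu(u)$ for a finite positive measure $\nu$ on $(0,\beta]$. Since
\begin{equation}\label{eq:reduction}
\frac1{1-ux}=\frac{u\,\varphi_u(x)+\beta\,\varphi_{-\beta}(x)}{u+\beta},
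\end{equation}
this function is again of the form \eqref{eq:F}. The proof of Theorem~\ref{thm:main}(a) therefore applies unchanged.

\begin{corollary}\label{cor:cg}
Let $\vf_m^{(k)}$ be the polynomial Lanczos approximation of $f(A)\vb$ after $k$ cycles of length $m\ge\sqrt\kappa+1$. Then
\[
\|f(A)\vb-\vf_m^{(k)}\|\le8\,c^m\Big(\frac{2c^m}{1+c^{2m}}\Big)^{k-1}\|f(A)\vb\| .
\]
In particular, $m\ge\sqrt\kappa+1$ steps of CG multiply the Euclidean norm of the error by at most $8c^m$.
\end{corollary}

The textbook factor for CG is $2\sqrt\kappa\,c^m$.

\subsection{The corrected approximation}
We return to the shift-and-invert setting and to the approximation in Theorem~\ref{thm:GS}.

\begin{theorem}\label{thm:corrected}
For every $m\ge1$,
\[
\|f(A)\vb-\hat\vg_m\|\le\alpha^m\Big((1+\kappa^{-1/4})f_1(\lmin)+(1+\kappa^{1/4})f_2(\lmin)\Big)\|\vb\| .
\]
For every $m\ge1$ and $\kappa>1$, the supremum of $\|f(A)\vb-\hat\vg_m\|/(f(\lmin)\|\vb\|)$ over all admissible $f$, $A$ and $\vb$ lies between $\frac12(1+\kappa^{1/4})\alpha^m$ and $(1+\kappa^{1/4})\alpha^m$.
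\end{theorem}

\begin{proof}
Let $\ve_u$ be the error of $m$ CG steps for the system with matrix $M_u$ and right-hand side $\vb$, started at zero. Then
\[
f(A)\vb-\hat\vg_m=\int(I+\beta X)\ve_u\d\nu(u).
\]
Since $(1+\beta x)/\sqrt{1-ux}$ is increasing in $x$, we have
\[
\|(I+\beta X)\ve_u\|\le\varphi_u(1)\sqrt{1-u}\,\|\ve_u\|_{M_u}.
\]
By \eqref{eq:r} with $S_1=1$, the right-hand side is at most $2\omega^m\varphi_u(1)\|\vb\|/(1\pm\omega)$, where $\pm$ is the sign of $u$. It vanishes for $u=0$. Both expressions $2\omega^m/(1\pm\omega)$ increase with $\omega$, and $2/(1+\alpha)=1+1/q$, $2/(1-\alpha)=1+q$. Integration proves the upper bounds.

For the lower bound take $f(z)=1/(z+t)$ and let $t\to\infty$. The quotient tends to $\|M_{-\beta}\ve_{-\beta}\|/\|\vb\|$. After replacing $X$ by $-X$, it suffices to make $\|M_\beta\ve_\beta\|/\|\vb\|$ large. Take the nodes of $S=1-\alpha w$. By \eqref{eq:alternation},
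\[
\Lambda:=\sum_i|\ell_i|\sqrt{\sigma_i}=\frac{\alpha^{-m}(1-\alpha^2)}{2\sqrt{1+\alpha^2}} .
\]
Put $a_i=|\ell_i|\sqrt{\sigma_i}$ for $i<m$ and $a_m=|\ell_m|\sqrt{\sigma_m}+\Lambda$, and let $b_i^2=\ell_i^2\sigma_i/a_i$. Then $\sum a_i=2\Lambda$, $\|\vb\|^2\le\Lambda$ and $\sigma_m=1+\beta$. Lemma~\ref{lem:nodes} with $\rho=1$ gives
\[
\frac{\|M_\beta\ve_\beta\|^2}{\|\vb\|^2}=\frac{\sum a_i\sigma_i}{(\sum a_i)^2\|\vb\|^2}\ge\frac{1+\beta}{4\Lambda^2}=\frac{\alpha^{2m}}{(1-\alpha)^2}=\Big(\frac{1+q}2\,\alpha^m\Big)^2 .
\]
\end{proof}

This bound never exceeds that of Theorem~\ref{thm:GS}, as $f_2(\lmin)\le(1+\beta)f_2(s)$ and $\alpha_m\ge2\alpha^m/(1+\alpha^2)$. Because $\|f(A)\vb\|\le f(\lmin)\|\vb\|$, the lower bound also shows that no estimate like \eqref{eq:headline} holds for $\hat\vg_m$. For large $\kappa$, the correction makes the worst case worse.

\section{The exact asymptotic constant}\label{sec:sharp}
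Passing through the energy norm in \eqref{eq:galerkin} loses a constant factor. The next lemma avoids this loss. It is a weighted form of the Kantorovich-type estimate: maximizing its weight over the spectrum and optimizing $\theta$ gives the CG constant $\frac12(\kappa^{1/2}+\kappa^{-1/2})$ of \cite{CP}.

\begin{lemma}\label{lem:cea}
Let $M$ be Hermitian with smallest eigenvalue greater than $\theta>0$. Let $\ve$ be the error of the $M$-orthogonal projection of a vector onto a subspace, and let $\ve'$ be the error of any other approximation from that subspace. Then
\[
\|\ve\|\le\frac1{2\sqrt\theta}\,\|M(M-\theta I)^{-1/2}\ve'\| .
\]
\end{lemma}

\begin{proof}
Let $a=\|(M-\theta I)^{1/2}\ve\|$. By orthogonality and the Cauchy--Schwarz inequality,
\[
2\sqrt\theta\,\|\ve\|\,a\le\theta\|\ve\|^2+a^2=\ve^HM\ve=\ve^HM\ve'\le a\,\|M(M-\theta I)^{-1/2}\ve'\| .
\]
\end{proof}

Define
\[
K(\alpha)=\min_{0<\zeta\le1}\frac{(1+\zeta)(1+\zeta\alpha^2)}{\sqrt\zeta}.
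\]
The minimum is attained at the positive root of
\begin{equation}\label{eq:zeta}
3\alpha^2\zeta^2+(1+\alpha^2)\zeta=1 .
\end{equation}
For each $\zeta\le1$, the factor $1+\zeta\alpha^2$ increases with $\alpha$, while $(1+\zeta\alpha^2)/(1+\alpha^2)$ is nonincreasing. So as $\alpha$ goes from $0$ to $1$, $K(\alpha)$ rises from $2$ to $16/(3\sqrt3)\approx3.079$, and $2K(\alpha)/(1+\alpha^2)$ falls from $4$ to the same limit.

\begin{theorem}\label{thm:sharp}
Fix $0<\lmin<\lmax$. Let $E_m^{SI}$ and $E_m^{P}$ be the suprema of the relative errors of $\vg_m$ and of the unrestarted polynomial Lanczos approximation. The suprema run over all Stieltjes functions, all Hermitian matrices of any order with spectrum in $[\lmin,\lmax]$, and all $\vb\ne\mathbf0$. Then
\[
\lim_{m\to\infty}\frac{E_m^{SI}}{\alpha^m}=\frac{2K(\alpha)}{1+\alpha^2},\qquad
\lim_{m\to\infty}\frac{E_m^{P}}{c^m}=K(c).
\]
The limits are the same if $f$ is restricted to $f(z)=1/z$.
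\end{theorem}

\begin{proof}
We treat both methods at once. For shift-and-invert let $\rho(x)=1+\beta x$ and $D(w)=(1+\alpha w)^2/(1+\alpha^2)$. For the polynomial method use the variables of Section~\ref{sec:polynomial} and let $\rho=D=1$. Put
\[
\chi_u(x)=\frac{\rho(x)}{1-ux},\qquad\Phi(w)=\frac{(1+\alpha^2)D(w)}{(1-\alpha w)^2}.
\]
Then $F=\int\chi_u\d\nu$ and $|\Phi(w)|=\chi_\beta(x)$. The function $1/z$ is a multiple of $\chi_\beta$. We must show that the limit equals $C:=\rho(1/\beta)K(\alpha)/D(\alpha)$.

\emph{Parameters.} With $\zeta$ from \eqref{eq:zeta}, let
\[
\gamma=\frac{\alpha(1+\zeta)}{1+\zeta\alpha^2}\in(\alpha,1),\qquad\theta_u=1-\frac u2\big(\gamma+\gamma^{-1}\big),\qquad\theta=\theta_\beta .
\]
For $0<u\le\beta$ we have $0<\theta_u<1-u$ and $1-ux-\theta_u=u|1-\gamma w|^2/(2\gamma)$. The identities
\[
\theta=\frac{\beta(\gamma-\alpha)(1-\alpha\gamma)}{2\alpha\gamma},\qquad
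\gamma-\alpha=\frac{\zeta\alpha(1-\alpha^2)}{1+\zeta\alpha^2},\qquad
1-\alpha\gamma=\frac{1-\alpha^2}{1+\zeta\alpha^2}
\]
give
\begin{equation}\label{eq:C}
C=\frac{\rho(1/\beta)}{(1-\alpha\gamma)\Phi(\alpha)}\sqrt{\frac{2\gamma}{\beta\theta}} .
\end{equation}
Let $P(\vartheta)=(1-\alpha^2)/|1-\alpha w|^2$ be the Poisson kernel. Its mean over $[0,\pi]$ is $1$, and the mean of $P/|1-\gamma w|^2$ is $(1+\alpha\gamma)/((1-\gamma^2)(1-\alpha\gamma))$. By \eqref{eq:zeta},
\begin{equation}\label{eq:balance}
\frac\theta\pi\int_0^\pi\frac{P(\vartheta)\d\vartheta}{1-\beta\cos\vartheta-\theta}
=\frac{(\gamma-\alpha)(1+\alpha\gamma)}{\alpha(1-\gamma^2)}
=\frac{\zeta(1+\alpha^2+2\zeta\alpha^2)}{1-\zeta^2\alpha^2}=1 .
\end{equation}
Finally, for $n\ge1$ let
\[
S_n(w)=(1-\gamma w)\,\Phi(w)\,(1-(\alpha w)^n)^2 .
\]
This is a polynomial of degree at most $2n+1$ with no zeros in the closed unit disk.

\emph{Upper bound.} Let $\ve_u$ be the Lanczos error for $\chi_u$, and let $m>n$. For $u>0$ and $r=r_{S_n}/r_{S_n}(1/u)$, the vector $\rho(1/u)M_u^{-1}r(X)\vb$ is the error of an approximation of $\chi_u(X)\vb$ from $\spK_m(X,\vb)$, as in Lemma~\ref{lem:poly}. Lemma~\ref{lem:cea} with $\theta_u$ yields
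\[
\|\ve_u\|\le\rho(1/u)\sqrt{\frac{2\gamma}{u\theta_u}}\;\frac{(1+\alpha^n)^2\,\omega^m}{S_n(\omega)+\omega^{2m}S_n(1/\omega)}\;\|\chi_\beta(X)\vb\| .
\]
This holds for $\omega\in[\alpha/2,\alpha]$ and large $m$, since $\omega^{2m}S_n(1/\omega)\to0$ uniformly on that interval.

Let $\delta>0$. By \eqref{eq:C} and continuity we can fix $n$, and then $u_0\in(0,\beta)$, such that for all large $m$ and all $u\in[u_0,\beta]$,
\[
\|\ve_u\|\le(C+\delta)\alpha^m\|\chi_\beta(X)\vb\|,\qquad\chi_\beta\le(1+\delta)\chi_u\ \text{ on }[-1,1].
\]
These $u$ contribute at most $(C+\delta)(1+\delta)\alpha^m\|F(X)\vb\|$ to the error.

For $0\le u<u_0$, estimates \eqref{eq:galerkin} and \eqref{eq:d} give $\|\ve_u\|\le q^2\omega_0^{m-1}\|\vb\|$, where $\omega_0<\alpha$ corresponds to $u_0$. In the polynomial case we use \eqref{eq:reduction} here. As $\chi_u\ge q^{-2}$, these $u$ contribute at most $q^4\omega_0^{m-1}\|F(X)\vb\|$. Negative $u$ occur only for shift-and-invert. By Lemma~\ref{lem:weighted} and \eqref{eq:envelope}, they contribute at most $\frac32q(m-1)^{-1}\alpha^m\|F(X)\vb\|$. All these estimates are uniform in $\nu$, $X$ and $\vb$. Hence the upper limit is at most $C$.

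\emph{Lower bound.} Take $F=\chi_\beta$, fix $n$, and use the nodes of $S=S_n$. For large $m$ we have $\psi'=m+O(1)>0$. The nodes are then the zeros of the polynomial of degree $m+1$ given by
\[
\Omega(x)=\tfrac14(w-w^{-1})\big(w^{-m}S(w)-w^mS(w^{-1})\big),
\]
because $\Omega(\cos\vartheta)=|S(w)|\sin\vartheta\,\sin\psi(\vartheta)$. Thus $|\Omega'(x_i)|=|S(w_i)|\psi'(\vartheta_i)/h_i$, where $h_0=h_m=\frac12$ and $h_i=1$ otherwise. From $\ell_i=\Omega(1/\beta)/((1/\beta-x_i)\Omega'(x_i))$ we obtain
\[
|\ell_i|=\Gamma_m\,\frac{h_i\,P(\vartheta_i)}{|S(w_i)|\,\psi'(\vartheta_i)},\qquad\Gamma_m=\frac{\alpha^{-m}S(\alpha)-\alpha^mS(1/\alpha)}2 .
\]
Choose $b_i^2=|\ell_i|\sqrt{\sigma_i-\theta}/\chi_\beta(x_i)$ and put $a_i=\ell_i^2/b_i^2$. By Lemma~\ref{lem:nodes}, the squared relative error equals
\begin{equation}\label{eq:ratio}
\frac{\rho(1/\beta)^2\sum a_i}{\big(\sum a_i\sigma_i\big)^2\sum a_i(\sigma_i-\theta)} .
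\end{equation}
The definition of $S_n$ gives
\[
a_i=\Gamma_m\sqrt{\frac\beta{2\gamma}}\;\frac{P(\vartheta_i)}{(\sigma_i-\theta)\,|1-(\alpha w_i)^n|^2}\;\frac{h_i}{\psi'(\vartheta_i)} .
\]
We have $\vartheta_{i+1}-\vartheta_i=\pi/(m+O(1))$ uniformly in $i$. So sums with weights $h_i/\psi'(\vartheta_i)$ are Riemann sums for $\pi^{-1}\int_0^\pi$. Let first $m\to\infty$ and then $n\to\infty$, and put $\Lambda=\frac12(1-\alpha\gamma)\Phi(\alpha)\sqrt{\beta/(2\gamma)}$. Using \eqref{eq:balance},
\[
\alpha^m\sum a_i(\sigma_i-\theta)\to\Lambda,\qquad\alpha^m\sum a_i\to\frac\Lambda\theta,\qquad\alpha^m\sum a_i\sigma_i\to2\Lambda .
\]
Thus \eqref{eq:ratio}, divided by $\alpha^{2m}$, tends to $\rho(1/\beta)^2/(4\theta\Lambda^2)$. By \eqref{eq:C} this equals $C^2$.
\end{proof}

In particular, for fixed $\kappa$ the worst-case factor by which $m$ steps of CG reduce the Euclidean error is $(K(c)+o(1))c^m$, where $K(c)<3.08$.

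\section{Relaxing the inner tolerance}\label{sec:inexact}
Suppose now that step $j$ computes only a vector $\vw_j$ with residual $\vr_j=\vv_j-(A+sI)\vw_j$. The vector $\vw_j$ is orthonormalized against $\vv_1=\vb/\|\vb\|,\dots,\vv_j$ to give $\vv_{j+1}$. As in \cite[Section 4]{GS}, this is the Arnoldi process for $B(I-R_mV_m^H)$, where $R_m=[\vr_1,\dots,\vr_m]$. It returns
\[
\tilde\vg_m=\|\vb\|V_mg(H_m)\ve_1,\qquad H_m=V_m^HB(V_m-R_m).
\]
If the process breaks down earlier, $V_m$, $R_m$ and $H_m$ denote the last computed matrices. The proof below covers this case too.

The idea that later steps tolerate larger errors comes from the theory of inexact Krylov methods \cite{SS,vdES}. For matrix functions it has been studied through residuals in \cite{vdEH,PS,XX}. The analysis in \cite{GS} uses first-order approximations, and the experiments there let the tolerance grow by a factor $1/\alpha$ per step. We prove that this growth is admissible, for a more cautious initial tolerance and with any inner solver.

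\begin{theorem}\label{thm:inexact}
Let $m\ge\kappa^{1/4}+1$ and $0<\tau\le1/(8\kappa)$, and suppose that
\[
\|\vr_j\|\le\tau\,\alpha^{m-j+1},\qquad j=1,\dots,m .
\]
Then $g(H_m)$ is defined, and
\[
\|f(A)\vb-\tilde\vg_m\|\le\alpha^m\big(8\|f(A)\vb\|+500\,m\kappa\tau\,f(\lmin)\|\vb\|\big).
\]
For $\tau=1/(500\,m\kappa^2)$ the error is at most $9\alpha^m\|f(A)\vb\|$.
\end{theorem}

\begin{proof}
Let $\|\vb\|=1$ and write $V=V_m$. Put $E=-(2s/\beta)BR_mV^H$ and $\tilde X=X+E$. Since $2s\|B\|\le1+\beta$, we have $\|E\vv_j\|\le2\tau\alpha^{m-j}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:E}
\|E\vv\|\le\eta\,\alpha^{m-j}\|\vv\|\quad\text{for }\vv\in\operatorname{span}\{\vv_1,\dots,\vv_j\},\qquad\eta:=2\tau\sqrt q ,
\end{equation}
where we used $(1-\alpha^2)^{-1/2}\le\sqrt q$. The assumption on $\tau$ gives $4\eta q^3\le1$. Note also that $1-\beta\ge q^{-2}$ and $m\ge3$.

The matrix $G=V^H\tilde XV=(2sH_m-I)/\beta$ has norm at most $1+\eta<1/\beta$. Hence $g(H_m)=F(G)$ is defined, and $\tilde\vg_m=\int\tilde\vy_u\d\nu$ with $\tilde\vy_u=V\varphi_u(G)\ve_1$.

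\emph{Perturbed Chebyshev vectors.} Let $\mathcal T_k$ and $\mathcal U_k$ be the Chebyshev polynomials of the first and second kind. For $k<m$ put $\vt_k=\mathcal T_k(\tilde X)\vb\in\operatorname{span}\{\vv_1,\dots,\vv_{k+1}\}$. The three-term recurrence gives, for $k\ge1$,
\[
\vt_k-\mathcal T_k(X)\vb=\mathcal U_{k-1}(X)E\vt_0+2\sum_{i=1}^{k-1}\mathcal U_{k-1-i}(X)E\vt_i .
\]
If $\|\vt_i\|\le2$ for $i<k$, then $\|\mathcal U_l(X)\|\le l+1$ and \eqref{eq:E} imply
\begin{equation}\label{eq:cheb}
\|\vt_k-\mathcal T_k(X)\vb\|\le4\eta\,\alpha^{m-k}\sum_{l\ge1}l\alpha^{l-1}\le4\eta q^2\alpha^{m-k}\le1 .
\end{equation}
By induction, $\|\vt_k\|\le2$ and \eqref{eq:cheb} hold for all $k<m$.

\emph{A comparison vector in the computed space.} Fix $u$ and let $p=\sum_{k<m}p_k\mathcal T_k$ be the polynomial of Lemma~\ref{lem:weighted}. Then $|\varphi_u-p|\le d_{u,p}\le7\alpha^m\varphi_u(1)$ on $[-1,1]$.

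By the geometric Chebyshev series of $(1-ux)^{-1}$ and \eqref{eq:ident}, the $k$th Chebyshev coefficient of $\varphi_u$ has modulus $\frac12\Delta_u(1-\omega^2)\omega^{k-1}$ for $k\ge1$. Moreover $\Delta_u\le(1-q^{-4})\varphi_u(1)\le8\alpha\varphi_u(1)$. So for every $k\ge0$ this coefficient is at most $4\alpha^k\varphi_u(1)$ in modulus. It follows that
\[
|p_k|\le(4\alpha^k+14\alpha^m)\varphi_u(1)\le18\alpha^k\varphi_u(1).
\]
Put $\Lambda=m\alpha^m\varphi_u(1)$ and $\vy'=\sum p_k\vt_k$, which lies in the range of $V$. From \eqref{eq:E}, \eqref{eq:cheb}, $\beta\le2\alpha$ and $\varphi_u(1)\ge1$ we get
\[
\|\vy'-p(X)\vb\|\le72\eta q^2\Lambda,\qquad\beta\|E\vy'\|\le72\eta\Lambda,\qquad\beta\|E\vb\|\le\eta\Lambda .
\]
Let $\vy^*$ be the $M_u$-orthogonal projection of $\vy_u$ onto the range of $V$. Both $\|\vy_u-\vy^*\|$ and $\|\vy_u-\vy'\|$ are bounded by
\begin{equation}\label{eq:proj}
\frac{\|\vy_u-\vy'\|_{M_u}}{\sqrt{1-|u|}}\le\|d_{u,p}(X)\vb\|+72\eta q^3\Lambda\le21\Lambda .
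\end{equation}

\emph{The perturbed Galerkin condition.} We argue as in Strang's lemma for finite elements. From $V^H(I-u\tilde X)\tilde\vy_u=V^H(I+\beta\tilde X)\vb$ we obtain
\[
V^HM_u(\tilde\vy_u-\vy^*)=V^HE(\beta\vb+u\tilde\vy_u).
\]
Since $V^HM_uV\succeq q^{-2}I$, the number $\delta=\|\tilde\vy_u-\vy^*\|$ satisfies
\[
\delta\le q^2\big(\beta\|E\vb\|+\beta\|E\vy'\|+\eta\|\tilde\vy_u-\vy'\|\big)\le\eta q^2(73\Lambda+\delta+42\Lambda).
\]
As $\eta q^2\le\frac14$, this gives $\delta\le154\eta q^2\Lambda$. Together with \eqref{eq:proj},
\[
\|\vy_u-\tilde\vy_u\|\le\|d_{u,p}(X)\vb\|+226\eta q^3\Lambda\le\|d_{u,p}(X)\vb\|+500\,\tau\kappa\,m\alpha^m\varphi_u(1).
\]
Insert Lemma~\ref{lem:weighted} and integrate as in Theorem~\ref{thm:main}(a). The last assertion follows from $f(\lmin)\|\vb\|\le\kappa\|f(A)\vb\|$.
\end{proof}

\begin{remark}\rm
Let the inner solver be CG with zero initial guess. The matrix $A+sI$ has condition number at most $q^2$, so by Theorem~\ref{thm:cg} the residual after $l$ steps has norm at most $2q\alpha^l$. With $\tau=1/(500\,m\kappa^2)$, the relative error $9\alpha^m$ is therefore reached with at most
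\[
\frac{m(m+1)}2+m\Big\lceil\frac q2\ln\frac{2q}\tau\Big\rceil
\]
products with $A$. Keeping the first tolerance throughout would replace the first term by $m^2$. This count is still quadratic in $m$, so it is consistent with the finding of \cite{GS} that unpreconditioned inner iterations are not competitive.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For Stieltjes functions and $m\ge\kappa^{1/4}+1$, the standard shift-and-invert Lanczos approximation has worst-case relative error between $\alpha^m$ and $8\alpha^m$, uniformly in $\kappa$. For fixed $\kappa$ the asymptotic constant is $2K(\alpha)/(1+\alpha^2)$. The corrected approximation has a worst-case prefactor of order at least $\kappa^{1/4}$, so the standard approximation has the better guarantee. The upper bound extends to restarts, which cap the number of stored vectors, and to relaxed inner tolerances.

We have not analysed restarts and inexact solves in combination, nor rounding errors. For cycles shorter than $\kappa^{1/4}+1$ we give only the absolute bound of Theorem~\ref{thm:main}(b). The factor $500\,m\kappa^2$ in the tolerances is not claimed to be optimal, although it enters the inner iteration counts only logarithmically.

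\end{document}
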